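# Regenerative Bootstrap for Markov chains in high dimension: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multidimensional Approximate Regenerative Block Bootstrap (MARBB) of Bertail, Dudek and Łukasiewicz cuts a low-rank VAR(1) trajectory at the estimated regeneration times of a reduced chain and resamples the pieces. We give a short, self-contained derivation of its first-order asymptotics. The estimated and the exact splitting both refine one coarser splitting, so comparing them only requires uniform integrability. No rate is needed for the density estimator, and second moments of the blocks replace fourth moments. The argument also shows that the original consistency theorem is false as stated, because the blocks of the full chain are only 1-dependent. We prove that its conclusion holds if and only if a lag-one covariance matrix vanishes, and we give a Gaussian counterexample. One additional term in the covariance estimator restores validity in general.

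*Keywords:* Markov chains, Regenerative block bootstrap, Nummelin splitting, One-dependence, Uniform integrability, Low-rank VAR process

## 1. Introduction and motivations

Regeneration reduces many questions about Markov chains to questions about independent variables [11, 13]. In resampling, it provides blocks whose lengths are chosen by the data. For chains with a known atom, the resulting bootstrap was studied by Radulović [14] and by Bertail and Clémençon [3]. For general chains, the Approximate Regenerative Block Bootstrap (ARBB) of [3] carries out Nummelin's splitting with an estimated transition density.

This density is hard to estimate in high dimension. For a VAR(1) process of low rank, Bertail, Dudek and Łukasiewicz [4] therefore split an estimated low-dimensional projection and cut the full trajectory at the same times. Their main result, Theorem 3.6, asserts that this method, the MARBB, consistently estimates the distributions of the standardised and studentized sample means.

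The argument in [4] combines the Davis–Kahan theorem, a bound on the derivative of the kernel estimator and a quantitative coupling, and then refers to the ARBB theorem of [3]. That theorem rests in turn on quantitative comparisons of exact and estimated blocks under fourth-moment conditions (see [7, Section 3.2] for its hypotheses). Later work on estimated blocks relies on the same comparisons [6, 7, 8].

Our idea is to split the chain once more, with a smaller set and a smaller minorization constant. With probability tending to one, all the resulting *safe* cuts are shared by the exact and the estimated splitting. An error in the splitting then cannot propagate past the next safe cut. Since the proportion of errors tends to zero, uniform integrability completes the comparison. The bootstrap limit follows from Wald's identity and Lindeberg's theorem. No result of [3] or [4] is used.

**Theorem 3.6 of [4] cannot be proved as printed, because it is false.** Contrary to [4, Remark 3.1], a regeneration of the reduced chain need not regenerate the full chain. We prove instead a necessary and sufficient condition for its conclusion. The condition holds whenever the blocks are independent, as they are taken to be in [4]. We also prove the conclusion without this condition, for the same algorithm with a corrected covariance estimator. Three conventions that we add to the printed hypotheses are listed in Remark 3.1.

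Several ingredients are classical. Drawing the splitting variables after observing the path appears in [12], and our coupling of the exact and estimated variables is that of [3]. Lag-one covariance terms for 1-dependent cycles are well known; see [9], [11, Chapter 17] and, for a similar boundary effect, [10, Appendix B.4]. We handle random indices in the manner of Anscombe [2]. Nested regeneration sequences were used for variance reduction in [1]. To our knowledge, they have not been used to control an estimated splitting.

Section 2 describes the model and its splitting. Section 3 contains the algorithm and the main results, Section 4 the counterexample, and Section 5 some open questions. The proofs are in the Appendix.

## 2. Markov chains

This section fixes the model and describes the blocks obtained when its parameters are known. The dimensions are fixed throughout, as in [4].

### 2.1. Reduced Markov chain

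**Assumption 1.** *We have $X_t=\mathbf FX_{t-1}+\epsilon_t$ in $\mathbb R^d$, where $\mathbf F$ has spectral radius less than one and known rank $k\ge1$. The $\epsilon_t$ are i.i.d., centred and independent of $X_0\sim\nu$, with finite fourth moments and invertible covariance matrix $\mathbf\Omega$.*

The stationary solution $X_t^\circ=\sum_{j\ge0}\mathbf F^j\epsilon_{t-j}$ is ergodic, and $X_t-X_t^\circ\to0$ geometrically fast. Let $\mu$ be the law of $X_t^\circ$. We write $P$ and $\mathbf E$ for the chain started from $\nu$, and $P_x$ and $\mathbf E_x$ for the chain started from $x$.

Take a singular value decomposition $\mathbf F=\mathbf U\mathbf D\mathbf V^\top$ with $\mathbf D$ of size $k\times k$. Put $\alpha=\mathbf U\mathbf D^{1/2}$, $\beta=\mathbf V\mathbf D^{1/2}$ and $Z_t=\beta^\top X_t$. Then
$$X_t=\alpha Z_{t-1}+\epsilon_t, \tag{1}$$
so $(Z_t)$ is a Markov chain in $\mathbb R^k$, called the reduced chain.

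**Assumption 2.** *The reduced chain has a Lebesgue transition density $p$. There are a set $S$, a constant $\delta>0$ and a probability density $\phi$ vanishing outside $S$ such that $p(z,\cdot)\ge\delta\phi$ a.e. for every $z\in S$. The functions $\mathbb I_S$ and $\phi$ are continuous almost everywhere.*

Let $f:\mathbb R^d\to\mathbb R^q$ be $\mu$-integrable. Set $g=f-\mu(f)$, $w=1+\|g\|$ and $\tau=\inf\{t\ge1:Z_t\in S\}$.

**Assumption 3.** *We have $P(\tau<\infty)=1$ and*
$$K^2:=\sup_{\beta^\top x\in S}\mathbf E_x\Big(\sum_{t=1}^{\tau}w(X_t)\Big)^2<\infty .$$

### 2.2. Splitting technique

Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the chain, and write $p_t=p(Z_{t-1},Z_t)$. The density $\phi$ is positive and continuous at some point. We can therefore fix $c>0$ and concentric balls $S_0\subset S_1\subset S$, the second of twice the radius of the first, such that $\delta\phi\ge2c$ on $S_1$.

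**Definition 2.1.** A time $t\ge1$ is an *exact cut* if $U_t\le r_t$, and a *safe cut* if $U_t\le r_t^-$, where
$$r_t=\frac{\delta\,\mathbb I_S(Z_{t-1})\,\phi(Z_t)}{p_t},\qquad r_t^-=\frac{c\,\mathbb I_{S_0}(Z_{t-1})\,\mathbb I_{S_0}(Z_t)}{p_t}.$$

A cut at $t$ separates $X_{t-1}$ from $X_t$. The exact cuts form Nummelin's splitting of the reduced chain. Since $r_t^-\le r_t$, every safe cut is exact. Safe cuts are used only in the proofs.

For a block $\mathbf B$ of consecutive observations, $l(\mathbf B)$ denotes its length, and $u(\mathbf B)$ denotes the sum of a function $u$ over its entries.

**Lemma 2.1.** *Under Assumptions 1–3, let $T_0<T_1<\cdots$ be either the exact cuts or the safe cuts. These times are a.s. finite, and the blocks*
$$\mathbf B_j=(X_{T_j},\dots,X_{T_{j+1}-1}),\qquad j\ge1,$$
*form a stationary 1-dependent sequence with $\mathbf E\,w(\mathbf B_1)^2<\infty$ and $\mathbf E\,g(\mathbf B_1)=0$. The corresponding blocks of $(Z_t)$ are independent.*

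### 2.3. Dependence between blocks

Although $Z_{T_j}$ is independent of the past, (1) shows that $X_{T_j}$ may still depend on $Z_{T_j-1}$, which comes from the preceding block. For the exact blocks, put $\xi_j=g(\mathbf B_j)$, $\theta=1/\mathbf E\,l(\mathbf B_1)$ and
$$\Lambda=\theta\,\mathbf E\,\xi_1\xi_1^\top,\qquad C=\theta\,\mathbf E\big(\xi_1\xi_2^\top+\xi_2\xi_1^\top\big),\qquad \Sigma_f^2=\Lambda+C. \tag{2}$$
We shall see that $\Sigma_f^2$ is the asymptotic covariance matrix of the sample mean. By the Cauchy–Schwarz inequality $\Sigma_f^2\preceq3\Lambda$, so $\Lambda$ is invertible whenever $\Sigma_f^2$ is.

**Remark 2.1.** The $\xi_j$ are independent, and hence $C=0$, in the following two cases.

1. The value $f(x)$ depends only on $\beta^\top x$. When $k=d$, this covers every $f$.
2. The innovations are Gaussian, and $\alpha$ and $\mathbf\Omega\beta$ have the same column space. Indeed, with $\mathbf L=\mathbf\Omega\beta(\beta^\top\mathbf\Omega\beta)^{-1}$, the variables $X_t-\mathbf LZ_t=(\mathbf I-\mathbf L\beta^\top)\epsilon_t$ are then i.i.d. and independent of the reduced chain and its cuts. An example is a symmetric $\mathbf F$ with $\mathbf\Omega=\mathbf I$.

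## 3. Main results and algorithms

We now recall the method of [4], compare its cuts with the exact ones, and state its limit theory.

### 3.1. Estimating β and the transition density

We observe $X_1,\dots,X_{n+1}$. Let $\hat{\mathbf U}\hat{\mathbf D}\hat{\mathbf V}^\top$ be the rank-$k$ truncated singular value decomposition of the least squares estimator $\hat{\mathbf F}$. Set
$$\hat\beta=\hat{\mathbf V}\hat{\mathbf D}^{1/2}\hat{\mathbf O},\qquad \hat Z_t=\hat\beta^\top X_t .$$
The orthogonal matrix $\hat{\mathbf O}$ resolves the non-uniqueness of singular vectors. It is chosen so that $\hat{\mathbf Q}:=\hat{\mathbf V}\hat{\mathbf O}\to\mathbf V$ in probability, which is possible because $\hat{\mathbf F}$ is consistent. When the nonzero singular values are distinct, this is only a choice of signs.

With $\mathcal K$ the standard Gaussian density on $\mathbb R^k$, a bandwidth $h=h_n$ and $b\in\{\beta,\hat\beta\}$, define
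$$p_n^b(z,z')=\frac{\sum_{i=1}^{n-1}\mathcal K\big((b^\top X_i-z)/h\big)\,\mathcal K\big((b^\top X_{i+1}-z')/h\big)}{h^k\sum_{i=1}^{n}\mathcal K\big((b^\top X_i-z)/h\big)}. \tag{3}$$

**Assumption 4.** *We have $n^{1/4}h_n/\log n\to\infty$, and $\sup_{S\times S}|p_n^\beta-p|\to0$ in probability.*

As in [4], consistency is assumed only for the estimator built from the true $\beta$. The bandwidth $h_n\sim n^{-1/(4+k)}$ used there satisfies the first condition.

**Remark 3.1.** Our setting contains that of [4, Theorem 3.6], read with three conventions.

1. Densities of the reduced chain are Lebesgue densities, as (3) presupposes.
2. The functions $\mathbb I_S$ and $\phi$ are a.e. continuous. This is not stated in [4], but it holds for the hyper-rectangles and uniform densities used there.
3. The matrices $\hat\beta$ and $\beta$ are expressed in matching bases. This is the purpose of the normalisation in [4, eq. (4)].

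In other respects our assumptions are weaker. Assumption 3 follows from conditions $\mathcal H_1$ and $\mathcal H_2$ of [4] with $\rho=2$ instead of $\rho\ge4$. We need no mean square rate for $p_n^\beta$ and no minorization condition for the full chain.

### 3.2. MARBB algorithm

**Algorithm 3.1** ([4]).

1. For $2\le t\le n+1$, put $\hat p_t=p_n^{\hat\beta}(\hat Z_{t-1},\hat Z_t)$. Call $t$ an *estimated cut* if
$$U_t\le\hat r_t:=\delta\,\mathbb I_S(\hat Z_{t-1})\,\phi(\hat Z_t)/\hat p_t .$$
2. Let $\hat{\mathbf B}_1,\dots,\hat{\mathbf B}_m$ be the blocks of $(X_t)$ between consecutive estimated cuts. Discard the two end pieces.
3. Draw $\mathbf B_1^*,\mathbf B_2^*,\dots$ independently and uniformly from these blocks. Let $N$ be the first index at which their total length is at least $n$, and keep $\mathbf B_1^*,\dots,\mathbf B_{N-1}^*$.

The constraint $p_n^{\hat\beta}\ge\delta\phi$ of [4, eq. (8)] need not be imposed. Enforcing it by taking a maximum leaves the cuts unchanged.

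### 3.3. Coupling of the estimated and the exact splitting

A *mismatch* is a time in $[2,n+1]$ that is an exact cut or an estimated cut, but not both.

**Lemma 3.1.** *Under Assumptions 1, 2 and 4:*

1. *with probability tending to one, every safe cut in $[2,n]$ is an estimated cut;*
2. *the number of mismatches is $o_P(n)$.*

We do not claim that there are no mismatches. Theorem 3.4 of [4] is stated in that stronger form, but its proof only bounds the probability of a mismatch at a single time.

### 3.4. Asymptotic properties of the mean and variance estimators

Put $l_j=l(\hat{\mathbf B}_j)$, $\hat n=\sum_jl_j$, $\hat\mu_n=\hat n^{-1}\sum_jf(\hat{\mathbf B}_j)$ and $\zeta_j=f(\hat{\mathbf B}_j)-\hat\mu_nl_j$. Define
$$\hat\Sigma_n^2=\frac1{\hat n}\sum_{j=1}^m\zeta_j\zeta_j^\top,\qquad \hat C_n=\frac1{\hat n}\sum_{j=1}^{m-1}\big(\zeta_j\zeta_{j+1}^\top+\zeta_{j+1}\zeta_j^\top\big).$$
The estimators $\hat\mu_n$ and $\hat\Sigma_n^2$ are those of [4]. Matrix square roots are the positive semidefinite ones. Statistics may be given any value on the events, of vanishing probability, where they are undefined.

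**Theorem 3.2.** *Under Assumptions 1–4, both $n^{-1/2}\sum_{t=1}^ng(X_t)$ and $\hat n^{1/2}(\hat\mu_n-\mu(f))$ converge in distribution to $\mathcal N(0,\Lambda+C)$. Moreover, $\hat\Sigma_n^2\to\Lambda$ and $\hat C_n\to C$ in probability.*

### 3.5. Validity of MARBB

Let $n^*$, $\mu_n^*$ and $\Sigma_n^{*2}$ be the analogues of $\hat n$, $\hat\mu_n$ and $\hat\Sigma_n^2$ computed from $\mathbf B_1^*,\dots,\mathbf B_{N-1}^*$. Let $P^*$ denote probability given the data and the $U_t$. For $x\in\mathbb R^q$, with coordinatewise inequalities, set
$$\begin{aligned}
H_\nu^U(x)&=P\big(\hat n^{1/2}(\hat\mu_n-\mu(f))\le x\big), & H^U_{\rm MARBB}(x)&=P^*\big(n^{*1/2}(\mu_n^*-\hat\mu_n)\le x\big),\\
H_\nu^S(x)&=P\big(\hat n^{1/2}\hat\Sigma_n^{-1}(\hat\mu_n-\mu(f))\le x\big), & H^S_{\rm MARBB}(x)&=P^*\big(n^{*1/2}\Sigma_n^{*-1}(\mu_n^*-\hat\mu_n)\le x\big).
\end{aligned}$$
Theorem 3.6 of [4] asserts that
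$$\Delta_n^U=\sup_x|H^U_{\rm MARBB}(x)-H^U_\nu(x)|\quad\text{and}\quad\Delta_n^S=\sup_x|H^S_{\rm MARBB}(x)-H^S_\nu(x)|$$
tend to zero in probability. Its correct form is the following.

**Theorem 3.3.** *Let Assumptions 1–4 hold.*

1. *Under $P^*$, in $P$-probability, $n^{*1/2}(\mu_n^*-\hat\mu_n)\xrightarrow{d}\mathcal N(0,\Lambda)$ and $\Sigma_n^{*2}\to\Lambda$.*
2. *If $\Sigma_f^2$, or merely $\Lambda$, is invertible, then*
$$\Delta_n^U\xrightarrow{P}0\iff C=0\iff\Delta_n^S\xrightarrow{P}0 .$$
3. *Suppose that $\Sigma_f^2$ is invertible, and put $\hat\Gamma_n=(\hat\Sigma_n^2+\hat C_n)^{1/2}$. Then, whatever the value of $C$,*
$$\sup_x\Big|P^*\big(n^{*1/2}\hat\Gamma_n\hat\Sigma_n^{-1}(\mu_n^*-\hat\mu_n)\le x\big)-H_\nu^U(x)\Big|\xrightarrow{P}0,$$
$$\sup_x\Big|H^S_{\rm MARBB}(x)-P\big(\hat n^{1/2}\hat\Gamma_n^{-1}(\hat\mu_n-\mu(f))\le x\big)\Big|\xrightarrow{P}0 .$$

Averaging over the $U_t$ gives the same conclusions when $P^*$ is conditional on the data alone.

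## 4. A counterexample

The condition $C=0$ can fail even for a Gaussian process and a linear $f$.

**Proposition 4.1.** *Let $d=2$, $k=1$, $\nu=\mu$, $\sigma>0$ and*
$$\mathbf F=\begin{pmatrix}0&0\\1/4&0\end{pmatrix},\qquad \epsilon_t\sim\mathcal N\big(0,\operatorname{diag}(1,\sigma^2)\big),\qquad f(x)=x_2-\frac{x_1}4 .$$
*Take $S=[-\frac12,\frac12]$, $\phi=\mathbb I_S$, $\delta=\frac13$ and $h_n=n^{-1/5}$. Then Assumptions 1–4 and the hypotheses of [4, Theorem 3.6] hold, but*
$$\Sigma_f^2=\sigma^2,\qquad\Lambda=\sigma^2+\kappa,$$
*where $\kappa>0$ does not depend on $\sigma$.*

Hence neither $\Delta_n^U$ nor $\Delta_n^S$ tends to zero, and the variance estimator of [4, Theorem 3.5] is inconsistent. For small $\sigma$, the uncorrected MARBB overestimates the variance by an arbitrarily large factor.

## 5. Future directions

The proofs of Theorems 3.2 and 3.3 use the model only through Lemmas 2.1 and 3.1. To treat the multiple-index models proposed in [4], it would therefore suffice to establish these two lemmas for them. We leave open the cases of a data-driven small set and of a growing dimension, as well as the second-order accuracy of the corrected method.

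## Appendix A. Proofs of the main results

**Proof of Lemma 2.1.** Let $\mathcal F_t$ be generated by the $X_s$ and $U_s$ with $s\le t$, and put $\delta_0=c\operatorname{vol}(S_0)$. By Definition 2.1,
$$P(t\text{ is a cut},\ Z_t\in dz\mid\mathcal F_{t-1})=a\,\mathbb I_A(Z_{t-1})\,\psi(z)\,dz, \tag{A.1}$$
where $(a,A,\psi)$ is $(\delta,S,\phi)$ for exact cuts and $(\delta_0,S_0,\mathbb I_{S_0}/\operatorname{vol}(S_0))$ for safe cuts.

*Moments.* Start from $x$ with $\beta^\top x\in S$. Let $0=\tau_0<\tau_1<\cdots$ be the visits of $(Z_t)$ to $S$, and let $R$ be the first safe cut after time $1$. Given $\mathcal F_{\tau_i}$, with probability at least $\delta_0^2$ we have $Z_{\tau_i+1}\in S_0$ and a safe cut at $\tau_i+2\le\tau_{i+2}$. Thus $P_x(R>\tau_i)\le(1-\delta_0^2)^{\lfloor i/2\rfloor}$. By Minkowski's inequality and the strong Markov property,
$$\Big\|\sum_{t=1}^Rw(X_t)\Big\|_{L^2(P_x)}\le K\sum_{i\ge0}P_x(R>\tau_i)^{1/2}\le K'<\infty,$$
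uniformly in such $x$. As $P(\tau<\infty)=1$, all the $T_j$ are finite.

Let $G_{j,t}\in\mathcal F_{t-1}$ be the event that $Z_{t-1}\in A$ and exactly $j$ cuts precede $t$. Then $\{T_j=t\}=G_{j,t}\cap\{t\text{ is a cut}\}$ has probability $aP(G_{j,t})$. On $\{T_1=t\}$, the block $\mathbf B_1$ ends before the first safe cut after $t$. The Markov property at time $t-1$ therefore gives
$$\mathbf E\,w(\mathbf B_1)^2\le K'^2\sum_tP(G_{1,t})=K'^2/a .$$

*Dependence.* Apply (A.1) on each $G_{j,t}$. It shows that $Z_{T_j}$ has density $\psi$ and is independent of the past $\big(T_j,(X_t,U_t)_{t<T_j}\big)$. Since $T_j$ is a stopping time, the family
$$\big(Z_{T_j},\,(\epsilon_{T_j+s},U_{T_j+s})_{s\ge1}\big)$$
is also independent of this past, and its law is the same for all $j\ge0$. The past determines $\mathbf B_1,\dots,\mathbf B_{j-1}$. By (1), the sequence $(\mathbf B_{j+1},\mathbf B_{j+2},\dots)$ is a fixed function of the family, and so are the blocks of $(Z_t)$ from the $j$-th onwards. This proves the stationarity and independence claims.

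*Mean.* Define a probability measure by $\mu'(u)=\mathbf E\,u(\mathbf B_1)/\mathbf E\,l(\mathbf B_1)$. Let $u$ be bounded and Lipschitz. The average of $u(X_t)$ over $T_1\le t<T_j$ tends to $\mu'(u)$ by the ergodic theorem for the blocks, and to $\mu(u)$ by the ergodic theorem for $(X_t^\circ)$. Hence $\mu'=\mu$ and $\mathbf E\,g(\mathbf B_1)=0$. $\square$

**Proof of Lemma 3.1.** *The projection.* We have
$$\hat{\mathbf F}-\mathbf F=\Big(\sum_t\epsilon_tX_{t-1}^\top\Big)\Big(\sum_tX_{t-1}X_{t-1}^\top\Big)^{-1}=O_P(n^{-1/2}).$$
Indeed, given $X_0$, the first sum is a martingale with second moment $O(n)$, while the second sum divided by $n$ converges to a matrix $\succeq\mathbf\Omega$.

The matrix $\hat{\mathbf M}=\hat{\mathbf V}\hat{\mathbf D}^{1/2}\hat{\mathbf V}^\top$ is a smooth function of $\hat{\mathbf F}$ near $\mathbf F$. It equals $(2\pi i)^{-1}\oint\lambda^{1/4}(\lambda-\hat{\mathbf F}^\top\hat{\mathbf F})^{-1}d\lambda$, along a fixed contour in the right half-plane enclosing the nonzero eigenvalues of $\mathbf F^\top\mathbf F$. So $\hat{\mathbf M}-\mathbf M=O_P(n^{-1/2})$, where $\mathbf M=\mathbf V\mathbf D^{1/2}\mathbf V^\top$. The fourth moments of the innovations give $\max_{t\le n}\|X_t\|=O_P(n^{1/4})$, whence
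$$\eta_n:=\max_{t\le n}\|\hat{\mathbf Q}\hat Z_t-\mathbf VZ_t\|=\max_{t\le n}\|(\hat{\mathbf M}-\mathbf M)X_t\|=O_P(n^{-1/4}).$$
Multiplying by $\hat{\mathbf Q}^\top$ and using $\hat{\mathbf Q}^\top\mathbf V\to\mathbf I$, we get
$$\|\hat Z_t-Z_t\|\le o_P(1)\,(1+\|Z_t\|)\quad\text{uniformly in }t\le n. \tag{A.2}$$

*The density.* Let $2\le t\le n$. Up to constant factors, the two sums in $p_n^\beta(Z_{t-1},Z_t)$ have the form $\sum_ie^{-u_i^2/2}$. Here $hu_i$ is the distance from $(Z_i,Z_{i+1})$ to $(Z_{t-1},Z_t)$, or from $Z_i$ to $Z_{t-1}$. Both sums are at least $1$, because $u_{t-1}=0$.

Since $\hat{\mathbf Q}$ and $\mathbf V$ are isometries, replacing $Z$ by $\hat Z$ changes each $u_i$ by at most $4\eta_n/h=o_P(1/\log n)$. The terms with $u_i\le\log n$ are thus multiplied by $1+o_P(1)$, uniformly. With probability tending to one, the other terms total at most $ne^{-(\log n-1)^2/2}=o(1)$, both before and after the change. Hence $\hat p_t=(1+o_P(1))\,p_n^\beta(Z_{t-1},Z_t)$. By Assumption 4,
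$$\hat p_t=(1+o_P(1))\,p_t+o_P(1)\quad\text{uniformly over }2\le t\le n\text{ with }Z_{t-1},Z_t\in S. \tag{A.3}$$

*Claim 1.* At a safe cut we have $Z_{t-1},Z_t\in S_0$ and $p_t\ge2c$. By (A.2) and (A.3), with probability tending to one, all safe cuts in $[2,n]$ satisfy $\hat Z_{t-1},\hat Z_t\in S_1$ and $\hat p_t\le2p_t$. Then $\hat r_t\ge c/p_t=r_t^-\ge U_t$.

*Claim 2.* Take any deterministic sequence $t=t_n\to\infty$ with $t_n\le n$. The variables $Z_{t-1}$ and $Z_t$ converge in law to $\beta^\top X_0^\circ$, which has a density. By (A.2) and the continuous mapping theorem, replacing $Z$ by $\hat Z$ at these two times changes $\mathbb I_S$ and $\phi$ by $o_P(1)$. Also $1/p_t=O_P(1)$, because $P(p_t\le\varepsilon,\ \|Z_t\|\le L)\le\varepsilon(2L)^k$.

If $Z_{t-1},Z_t\in S$, then (A.3) gives $\hat r_t-r_t=o_P(1)$. Otherwise $\hat r_t=r_t=0$, outside an event of vanishing probability. The probability of a mismatch at $t$ is at most $\mathbf E\min(1,|\hat r_t-r_t|)$, so it tends to zero. As the sequence was arbitrary, this holds uniformly over $\sqrt n\le t\le n$. The expected number of mismatches is therefore $o(n)$. $\square$

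**Proof of Theorem 3.2.** The safe cuts divide $\{0,1,2,\dots\}$ into intervals $I_0,I_1,\dots$, which we call cells. Put $W_i=\sum_{t\in I_i}w(X_t)$. By Lemma 2.1, the variables $W_2,W_3,\dots$ are identically distributed and square integrable. Hence, for arbitrary random sets $J_n\subset\{0,\dots,n+1\}$,
$$|J_n|=o_P(n)\quad\Longrightarrow\quad\sum_{i\in J_n}W_i^2=o_P(n). \tag{A.4}$$
To see this, bound the sum by $W_0^2+W_1^2+L^2|J_n|+\sum_{i=2}^{n+1}W_i^2\,\mathbb I\{W_i>L\}$, apply Markov's inequality to the last term, and take $L$ large. In particular, $\bar W_n:=\max_{i\le n}W_i=o_P(\sqrt n)$.

Work on the event of Lemma 3.1(1), and keep only the exact and estimated cuts in $[2,n+1]$. Each of these two sets divides $\{1,\dots,n\}$ into pieces, and **every piece lies in a single cell**. So the sum of $w(X_t)$ over any piece, including the end pieces, is at most $\bar W_n$.

*The mean.* For the exact cuts, let $m'=\max\{j:T_{j+1}\le n+1\}$. The ergodic theorem gives $m'/n\to\theta$ a.s. The observations before $T_1$ contribute $O_P(1)$ to all the sums below. The bound on the end pieces gives $\hat n=n+o_P(\sqrt n)$ and
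$$\hat n(\hat\mu_n-\mu(f))=\sum_{t=1}^ng(X_t)+o_P(\sqrt n)=\sum_{j=1}^{m'}\xi_j+o_P(\sqrt n).$$
Kolmogorov's maximal inequality, applied separately to odd and even $j$, allows us to replace $m'$ by $\lfloor\theta n\rfloor$ with an error $o_P(\sqrt n)$.

We now use the central limit theorem for 1-dependent variables ([5, Theorem 6.4.2], with the Cramér–Wold device). For a centred, square integrable, stationary 1-dependent sequence, $M^{-1/2}\sum_{j\le M}\xi_j$ converges in law to the centred normal distribution with covariance $\mathbf E(\xi_1\xi_1^\top+\xi_1\xi_2^\top+\xi_2\xi_1^\top)$. This gives the limit $\mathcal N(0,\Lambda+C)$.

*The covariances.* Let $\hat\xi_j=g(\hat{\mathbf B}_j)$ and $s\in\{0,1\}$. Compare $\sum_j\hat\xi_j\hat\xi_{j+s}^\top$ with the same sum over the exact blocks. In both sums, group the terms according to the cell $I_i$ containing block $j$. Block $j+s$ lies in $I_i\cup I_{i+1}$, so each group has norm at most
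$$W_i(W_i+W_{i+1})\le2W_i^2+W_{i+1}^2 .$$
The two groups with index $i$ coincide unless $I_i\cup I_{i+1}\cup I_{i+2}$ contains a mismatch. By Lemma 3.1(2), this happens for $o_P(n)$ indices. By (A.4), the two sums differ by $o_P(n)$. The ergodic theorem for $(\xi_j)$ now gives
$$n^{-1}\sum_j\hat\xi_j\hat\xi_{j+s}^\top\xrightarrow{P}\theta\,\mathbf E\,\xi_1\xi_{1+s}^\top .$$
Finally,
$$\sum_j\|\zeta_j-\hat\xi_j\|^2=\|\hat\mu_n-\mu(f)\|^2\sum_jl_j^2\le O_P(n^{-1})\,n\max_jl_j=o_P(n), \tag{A.5}$$
so by the Cauchy–Schwarz inequality we may replace $\hat\xi_j$ by $\zeta_j$. $\square$

**Proof of Theorem 3.3.** Lemma 3.1(2) gives $m-m'=o_P(n)$. Together with the preceding proof, this shows that, in probability,
$$\frac mn\to\theta,\qquad\frac{\hat n}n\to1,\qquad\frac1n\sum_{j\le m}\zeta_j\zeta_j^\top\to\Lambda,\qquad \max_{j\le m}\frac{l_j+\|\zeta_j\|}{\sqrt n}\to0 .$$
By the subsequence criterion, we may assume that these limits hold almost surely and fix a realisation. The resampled pairs $(l_j^*,\zeta_j^*)$ are then i.i.d. with $\mathbf E^*\zeta_1^*=0$, and $N\le n$ is a stopping time.

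Let $v_j$ be either $l_j$ or a fixed entry of $\zeta_j\zeta_j^\top$. Then $\operatorname{Var}^*v_1^*\le\max_j|v_j|\,\mathbf E^*|v_1^*|=o(n)$. Wald's second identity gives
$$\mathbf E^*\Big(\sum_{j\le N}v_j^*-\frac Nm\sum_{j\le m}v_j\Big)^2=\mathbf E^*N\cdot\operatorname{Var}^*v_1^*=o(n^2).$$
Since $\sum_{j\le N}l_j^*=n+o(\sqrt n)$, the choice $v_j=l_j$ yields $N/m\to1$ in $P^*$-probability. The other choices then yield $n^{-1}\sum_{j\le N}\zeta_j^*\zeta_j^{*\top}\to\Lambda$.

As $N,m\le n$, we also have $\mathbf E^*|N-m|=o(n)$. The event $\{j\le N\}$ depends only on the first $j-1$ draws, so by orthogonality
$$\mathbf E^*\Big\|\sum_{j\le N}\zeta_j^*-\sum_{j\le m}\zeta_j^*\Big\|^2=\mathbf E^*|N-m|\cdot\mathbf E^*\|\zeta_1^*\|^2=o(n).$$
The sum $n^{-1/2}\sum_{j\le m}\zeta_j^*$ has independent centred terms that are uniformly $o(1)$, and its covariance tends to $\Lambda$. By Lindeberg's theorem it converges in law to $\mathcal N(0,\Lambda)$.

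The $N$-th draw is negligible in all these sums, $n^*/n\to1$, and $n^*(\mu_n^*-\hat\mu_n)=\sum_{j<N}\zeta_j^*$. This proves the first limit in part 1. The second follows by recentring at $\mu_n^*$, as in (A.5).

Suppose now that $\Lambda$ is invertible. By part 1, Theorem 3.2 and Slutsky's lemma, the limit laws are as follows.

| | Standardised | Studentized |
|---|---|---|
| Sample | $\mathcal N(0,\Lambda+C)$ | $\mathcal N(0,\mathbf I+\Lambda^{-1/2}C\Lambda^{-1/2})$ |
| Bootstrap | $\mathcal N(0,\Lambda)$ | $\mathcal N(0,\mathbf I)$ |

Convergence to a continuous distribution function is uniform, by Pólya's theorem. So in each column the distance tends to zero exactly when the two limits agree, that is, when $C=0$. This is part 2.

For part 3, we have $\hat\Gamma_n\to\Sigma_f$ in probability. After the correction, both standardised limits are $\mathcal N(0,\Sigma_f^2)$ and both studentized limits are $\mathcal N(0,\mathbf I)$. $\square$

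**Proof of Proposition 4.1.** Write $\epsilon_t=(e_t,e_t')^\top$. Here $\beta=(\frac12,0)^\top$, so the variables $Z_t=e_t/2$ are i.i.d. with density $\gamma(z)=\sqrt{2/\pi}\,e^{-2z^2}$. Moreover,
$$f(X_t)=e_t'+\tfrac12(Z_{t-1}-Z_t).$$
The second term telescopes, so $\Sigma_f^2=\sigma^2$. The sequence $(e_t')$ is independent of the reduced chain and its exact cuts. Hence
$$\Lambda=\theta\,\mathbf E\,\xi_1^2=\sigma^2+\frac\theta4\,\mathbf E\,(Z_{T_1-1}-Z_{T_2-1})^2 .$$
The last term does not involve $\sigma$. It is positive because the $Z_t$ are a.s. distinct.

It remains to check the hypotheses. The model is stationary, causal and Gaussian, so compact balls are small for the full chain. The singular value gap condition of [4] holds with both indices equal to one. The normalisation of [4] selects the correct sign of $\hat\beta$, because $\beta_1>0$. On $S\times S$ we have $p(z,z')=\gamma(z')>0.48>\delta$.

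The time $\tau$ is geometric. All moments of $w(X_t)$ are bounded uniformly in $t\ge1$, both under $\mu$ and over starting points with $\beta^\top x\in S$. The bound
$$\Big\|\sum_{t=1}^{\tau}w(X_t)\Big\|_\rho\le\sum_{t\ge1}\|w(X_t)\|_{2\rho}\,P(\tau\ge t)^{1/(2\rho)}$$
therefore gives Assumption 3, as well as $\mathcal H_1$ and $\mathcal H_2$ of [4] for every $\rho$.

Divide the numerator and denominator of $p_n^\beta$ by $nh^2$. Each becomes an average of 1-dependent variables that are bounded by $h^{-2}$ and $O(h^{-3})$-Lipschitz in $(z,z')$. Their expectations converge uniformly to $\gamma(z)\gamma(z')$ and $\gamma(z)$. Apply Hoeffding's inequality to the odd and even terms on a grid of mesh $h^4$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$P\Big(\sup_{S\times S}|p_n^\beta-p|>\varepsilon\Big)=O\big(h^{-8}e^{-c_\varepsilon nh^4}\big),\qquad nh^4=n^{1/5}.$$
Since $p_n^\beta\le1/h$, it follows that $\mathbf E\sup_{S\times S}|p_n^\beta-p|^2\to0$, as required in [4].

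Finally, the constraint [4, eq. (8)] holds without any truncation, with probability tending to one. Indeed, $\hat\beta\hat\beta^\top=\hat{\mathbf M}^2$ and $k=1$ give $\hat\beta-\beta=O_P(n^{-1/2})$. The two kernel sums tend to infinity uniformly on $S\times S$. The comparison of Gaussian sums in the proof of Lemma 3.1 therefore applies on all of $S\times S$, and $p_n^{\hat\beta}\to p$ uniformly there, in probability. $\square$
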